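# Layered Vertex Elimination and the Diameter of Dual Transportation Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual simplex method for a transportation or transshipment problem moves between dual feasible spanning trees. On a complete bipartite graph, Balinski's signature method joins any two extreme points of the dual polyhedron within the Hirsch bound. For restricted problems the known bounds were at least quadratic, even on sparse graphs. We show that on every connected network with $n$ vertices and $p$ arcs, bipartite or not, the dual polyhedron has diameter at most $\min\{2p,\ 4(p-n+1)\}$. Neither boundedness nor nondegeneracy is assumed. The order is best possible at every density, since greedily solvable networks attain $p-n+1$. We also prove the exact bound $p-n+1$ when one of the two points is given by a tree with at most two sources or at most two sinks. The exact bound for all pairs remains open. The paths are produced by vertex elimination algorithms in which no arc leaves the tree twice.

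## 1 Introduction

In the transportation problem, a commodity is shipped from sources to destinations along the edges of a bipartite graph at least total cost. The problem is *restricted* if some edges are missing. If an arbitrary directed graph is allowed, it becomes the *transshipment problem*. In each case the feasible region of the dual linear program depends on the network and its costs, but not on the supplies and demands. When many problems are solved on one network, every old optimal basis is therefore a starting point for the dual simplex method on the next problem. This raises the question of how many pivots can separate two such bases.

The *diameter* of a polyhedron is the largest number of edges needed to join two of its extreme points. The Hirsch bound for dimension $d$ and $f$ facets is $f-d$. It fails for general polyhedra [10, 11], and whether it holds for totally unimodular systems is a long-standing question (see [7]). For the dual polyhedron of a network with $n$ vertices and $p$ arcs, the corresponding number is
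$$h=p-n+1 .$$

Balinski [3] proved the bound $h$ for complete bipartite graphs by following the *signature* of a tree, that is, the degrees of its sources. Adler and Shamir [2] carried signatures over to restricted problems. For networks on which the greedy algorithm is always optimal, they gave a vertex elimination algorithm which builds a dual feasible tree with any valid signature. They asked what can be done for other costs and for non-bipartite networks. We take up the diameter problem, for which signatures were introduced, in that generality.

The closest earlier work is by Adler and Cosares [1]. They proved the Hirsch bound for complete directed networks, and showed that $h$ dual pivots suffice to reach a shortest path tree. The second result gives diameter at most $2h$ whenever some vertex can reach all the others, which includes all bounded dual polyhedra. It does not cover a transportation network with at least two sources and two destinations, even after reversing the arcs.

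For arbitrary networks, Borgwardt, Finhold and Hemmecke [6] proved the bound $\min\{(n-1)p,\ n^3/6\}$. They insert the arcs of the final tree one at a time, and show that no arc leaves twice during one insertion. The general bounds for totally unimodular polyhedra [4, 8] are at least cubic in $n$. In contrast, the *primal* network flow polytopes are known to satisfy the Hirsch bound [5].

Here we remove the factor $n$ from the bound of [6]. Our main results are these:

- In section 3 we give an algorithm which eliminates vertices in layers, alternately along the arcs and against them. From every dual feasible tree it reaches the same extreme point, and each arc leaves the tree at most once in the whole run. Hence every dual network polyhedron has diameter at most $\min\{2p,4h\}$. This covers all restricted transportation problems and all capacitated minimum cost flow problems.
- In section 4 we show that $h$ pivots suffice if one of the two extreme points is given by a tree with at most two sources, or at most two sinks. The case of one source is the shortest path case of [1].
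- In section 5 we turn to transportation networks with an optimality sequence. A theorem of Adiprasito and Benedetti [13] gives diameter at most $h$ for them. They attain $h$ for all possible numbers of sources, destinations and edges, so the bound of section 3 is within a factor of four of the worst case.

We do not prove the bound $h$ for all pairs of extreme points of all networks.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $|V|=n$ and $|E|=p$, whose underlying undirected graph is connected. Parallel arcs are allowed, but loops are not. The arc $ij$ has *tail* $i$, *head* $j$ and a real cost $C_{ij}$. It *enters* a set $X\subseteq V$ if $i\notin X$ and $j\in X$. The *dual polyhedron* of the network $N=(G,C)$ is
$$P(N)=\{\,y\in\mathbb R^V \mid y_j-y_i\le C_{ij}\ \ \text{for all } ij\in E\,\},$$
where two vectors which differ by a constant are identified. We assume that it is not empty. We call $y_v$ the *potential* of $v$, and an arc is *tight* if its inequality holds with equality.

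For a transportation problem with sources $I$ and destinations $J$, direct every edge from $I$ to $J$ and put $u_i=-y_i$, $v_j=y_j$. This gives the usual constraints $u_i+v_j\le C_{ij}$.

A spanning tree $T$ has a unique *solution* $y$ in which all its arcs are tight. The tree is *dual feasible* if $y\in P(N)$. The extreme points of $P(N)$ are exactly the solutions of dual feasible trees.

Let $T$ be dual feasible, let $a\in T$, and let $X$ be the component of $T-a$ which contains the tail of $a$. Suppose some arc of $G$ enters $X$. To *pivot* on $a$, raise all potentials in $X$ by the least amount, possibly zero, which makes an arc $b$ entering $X$ tight. Then $T-a+b$ is dual feasible. We say that $a$ *leaves* the tree and $b$ *joins* it. Both solutions lie in the face where $T-a$ is tight, which has dimension at most one, so they are equal or adjacent. Raising $X$ is the same as lowering $V-X$.

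We use two standard reductions.

**Contraction.** Let $F$ be a subset of a dual feasible tree. The face on which $F$ is tight is the dual polyhedron of the network obtained by contracting $F$, adjusting the costs and deleting loops. This does not increase $h$. By contracting the arcs which are always tight and then deleting redundant arcs, one may also assume that $h=f-d$.

**Perturbation.** The costs are *nondegenerate* if the tight arcs at every point of $P(N)$ form a forest. Suppose $C'$ is sufficiently close to $C$ and has a nonempty dual polyhedron. Then every tree which is dual feasible for $C'$ is dual feasible for $C$, and every extreme point for $C$ is the solution of some such tree. Hence upper bounds on distances carry over from $C'$ to $C$.

The remaining definitions are needed only in section 5. Given an order $S$ of the edges of a transportation network, the *greedy algorithm* ships as much as possible on each edge in turn. The order is an *optimality sequence* if this is optimal for all feasible supplies and demands. It is a *Monge sequence* if, whenever $ij$ precedes both $il$ and $kj$, we have $kl\in E$ and
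$$C_{ij}+C_{kl}\le C_{il}+C_{kj}.$$

In a pure simplicial complex, two maximal faces are *adjacent* if they differ by exchanging one element. The complex is *normal* if, for every face, the maximal faces containing it are connected under adjacency. It is *flag* if a set is a face whenever all its subsets of size at most two are faces.

**Theorem 2.1**

(a) [9, 12] *An order is an optimality sequence if and only if it is a Monge sequence.*

(b) [13] *In a normal flag complex on at most $p$ elements whose maximal faces have size $d$, any two maximal faces are joined by at most $p-d$ adjacencies.*

## 3 Layered Vertex Elimination

Our algorithms maintain a dual feasible tree $T$ and a nonempty set $R$ of *eliminated* vertices, which spans a subtree of $T$. The other vertices are *active*. A component of $T-R$ is called a *piece*. Exactly one tree arc joins a piece to $R$, and we call it the *link* of that piece. All pivots will be on links, and will change the potentials in one piece only.

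The basic procedure eliminates every vertex which can be reached from $R$.

```
procedure FORWARD;
begin
  W ← the vertices reachable from R by directed paths of G (including R);
  while R ≠ W do
    begin pick a piece X which meets W, and let a be its link.
      if a enters X then add the head of a to R
      else pivot on a, raising X
    end
end
```

When $R$ is a single vertex and $W=V$, this solves the shortest path problem within the bound of [1]. We need the following details of its behavior.

**Lemma 3.1** *Let FORWARD start with eliminated set $R'$.*

(i) *Every pivot is well defined, and changes neither the subtree on $R$ nor the potentials in $R$.*

(ii) *An arc which leaves has an eliminated head and an active tail. It does not join the tree again during this call.*

(iii) *The call terminates, and then every $v\in W$ satisfies*
$$y_v=\min_{u\in R'}\ \bigl(y_u+\operatorname{dist}(u,v)\bigr),$$
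*where* $\operatorname{dist}$ *is the least cost of a directed path.*

**Proof.** No arc goes from $W$ to $V-W$, so $R\subseteq W$ throughout. The chosen piece $X$ contains a vertex reachable from $R'$, and is disjoint from $R'$. Hence some arc enters $X$. If the link does not enter $X$, its tail is in $X$, so the pivot is defined and raises exactly $X$. This proves (i) and the first claim of (ii).

An arc which joins the tree enters $X$, so its head is active. Eliminated vertices stay eliminated, which proves the second claim of (ii).

Each iteration eliminates a vertex or removes an arc which has not left before in this call, so the call terminates. Each newly eliminated vertex is the head of a tight arc from $R$. Thus every $v\in W$ is reached from $R'$ by a tight directed path, and $y_v$ is at least the stated minimum. Dual feasibility gives the opposite inequality. ■

Let BACKWARD be the same procedure applied to the network with all arcs reversed and all potentials negated. It eliminates the vertices *from which* $R$ can be reached, and its pivots lower a piece. Lemma 3.1 holds for it with heads and tails interchanged, and with $y_v=\max_{u\in R'}(y_u-\operatorname{dist}(v,u))$ in (iii).

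The main algorithm alternates between the two procedures, starting from an arbitrary vertex $r$.

```
algorithm LAYERS(r);
begin
  R ← {r}; normalize y so that y_r = 0;
  while R ≠ V do
    begin FORWARD; BACKWARD end
end
```

Since $G$ is connected, every pass through the loop enlarges $R$, so the algorithm terminates. Let $R_k$ be the eliminated set after the $k$-th call, for $k\ge1$. These sets depend only on $G$ and $r$.

A later call can lower vertices which an earlier call raised, so an arc may well return to the tree. The point of taking whole layers is that such an arc never has to leave again.

**Lemma 3.2** *During algorithm LAYERS, each arc leaves the tree at most once.*

**Proof.** Suppose arc $a$ leaves during call $k$. We claim that $k$ is the least index for which $R_k$ contains an endpoint of $a$. By Lemma 3.1(ii), $R_k$ does contain an endpoint, which settles the case $k=1$.

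Let $k\ge2$, and suppose call $k$ is FORWARD. The tail of $a$ is active when $a$ leaves, so it is not in $R_{k-1}$. Call $k-1$ was BACKWARD, so no arc of $G$ enters $R_{k-1}$. Hence the head of $a$ is not in $R_{k-1}$ either. The case in which call $k$ is BACKWARD is symmetric, and the claim follows.

Thus there is only one call in which $a$ can leave. By Lemma 3.1(ii), it leaves at most once in that call. ■

**Proposition 3.3** *For every $r\in V$ there is an extreme point $y^r$ of $P(N)$ which LAYERS$(r)$ reaches from every dual feasible tree in at most $p$ pivots.*

**Proof.** Lemma 3.2 bounds the number of pivots. By Lemma 3.1(i) and (iii), the potentials on $R_k$ after call $k$ are determined by the potentials on the set eliminated before that call. We start with $y_r=0$. By induction, the final potentials depend neither on the initial tree nor on the choices made during the run. ■

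We can now prove the main result.

**Theorem 3.4** *For every connected network with $n$ vertices, $p$ arcs and a nonempty dual polyhedron, the diameter of that polyhedron is at most*
$$\min\{\,2p,\ 4(p-n+1)\,\}.$$

**Proof.** Let $T$ and $T'$ be dual feasible trees for two extreme points. Run LAYERS$(r)$ from both, and follow the second path backwards. By Proposition 3.3 this joins the two points by at most $2p$ edges.

For the second bound, first contract $T\cap T'$. Suppose the resulting network has $n'$ vertices and $p'$ arcs. It has two disjoint spanning trees, so $n'-1\le p'/2$. Therefore
$$p'\le 2(p'-n'+1)\le 2h .$$
Both points lie in the corresponding face of $P(N)$. By the first bound, their distance in this face is at most $2p'\le4h$. ■

Each iteration takes $O(p)$ arithmetic operations, so the path is found in $O(p^2)$ operations. Ties in the choice of the joining arc may be broken arbitrarily. By the remark on contraction in section 2, the diameter is also at most $4(f-d)$.

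**Corollary 3.5** *Consider a minimum cost flow problem on a connected graph with $p$ arcs, each of finite capacity. Its dual polyhedron*
$$\{(y,w)\mid y_j-y_i-w_{ij}\le C_{ij},\ \ w_{ij}\ge0\ \ \text{for all } ij\in E\},$$
*with $y$ taken modulo constants, has diameter at most $4p$.*

**Proof.** For each arc $a=ij$ introduce a vertex with potential $y_a=y_j-w_{ij}$. The constraints become $y_a-y_i\le C_{ij}$ and $y_a-y_j\le0$. They define the dual polyhedron of a connected network with $2p$ arcs. ■

## 4 Trees with Two Sources

The path of section 3 passes through a point which is unrelated to its two ends. We now steer the elimination towards a prescribed tree $T^*$. A *source* of $T^*$ is a vertex which is the head of no arc of $T^*$, and a *sink* is a vertex which is the tail of none.

Let $y^*$ be the solution of $T^*$, and call the arcs of $T^*$ *target arcs*. Add distinct powers of a small $\delta>0$ to the costs of the other arcs. Every cycle contains such an arc, so the costs become nondegenerate, and $T^*$ remains dual feasible. We work with these costs. In particular, every tight arc at an extreme point belongs to its tree.

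For $y\in P(N)$ put $z=y-y^*$. Comparing the slack of an arc at $y$ and at $y^*$ gives two rules:

- **Z.1:** If $ij$ is a target arc, then $z_j\le z_i$, with equality exactly when $ij$ is tight.
- **Z.2:** If $ij$ is tight and is not a target arc, then $z_j>z_i$.

We never pivot on a target arc. Instead, we eliminate across it in either direction.

```
procedure CLOSE;
begin
  while some link enters its piece or is a target arc do
    add the active endpoint of that link to R
end
```

After CLOSE, every link is a non-target arc with its head in $R$. Suppose $R$ is grown from a single vertex $t$ by CLOSE and by pivots on links. Then Z.1 and Z.2 give
$$z_v\ge z_t\qquad\text{for all } v\in R. \tag{4.1}$$

Suppose now that $T^*$ has exactly two sources, $r$ and $s$. Let $U$ be the set of vertices reachable from $r$ by directed paths of $T^*$. The algorithm has two stages, and all vertices except $s$ become active again at the start of the second.

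```
algorithm TWO-SOURCES;
begin
  R ← {r}; CLOSE;                                  /* stage 1 */
  while some vertex of U is active do
    begin pick a piece which meets U;
      pivot on its link; CLOSE
    end
  R ← {s}; CLOSE;                                  /* stage 2 */
  while R ≠ V do
    begin
      if some piece does not contain r then pick such a piece
      else pick the only piece;
      pivot on its link; CLOSE
    end
end
```

The pivots of stage 1 are well defined, since a target arc enters any piece which meets $U$. As in Lemma 3.1(ii), an arc which leaves during a stage does not return during that stage.

Let $Q$ be the eliminated set at the end of stage 1, and let $T_Q$ be the subtree on $Q$ at that time, rooted at $r$. Each arc of $T_Q$ is a target arc or is directed away from $r$. Every arc which left during stage 1 has its head in $Q$.

**Lemma 4.1** *Throughout stage 2, $z_v\le z_s$ for every vertex $v$, and no non-target arc with an eliminated tail is tight. All pivots of stage 2 are well defined.*

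**Proof.** At the end of stage 1 every $v\in U$ has $z_v\ge z_r$ by (4.1), and $z_v\le z_r$ by Z.1. So all target arcs inside $U$ are tight, and belong to the tree. They remain in it, since target arcs never leave.

Consider any point of $P(N)$ at which these arcs are tight. Every vertex is reachable in $T^*$ from $r$ or from $s$. Since $T^*$ is connected, some vertex $w$ is reachable from both. Then $z_r=z_w\le z_s$, and Z.1 gives $z_v\le z_s$ for all $v$.

Together with (4.1), this shows that $z_i=z_s$ for every eliminated vertex $i$. By Z.2, no non-target arc with tail $i$ can be tight.

Finally, suppose that no arc entered the chosen piece. We could then raise it without limit, keeping feasibility and keeping the target arcs inside $U$ tight. The piece does not contain $s$, so this contradicts the inequality just proved. ■

**Lemma 4.2** *Just before each pivot of stage 2, every active vertex of $Q$ lies in the same piece as $r$.*

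**Proof.** An arc of $T_Q$ which leaves is not a target arc. It is therefore directed from a parent to a child, and the child, being its head, is eliminated. So every active vertex $x\in Q-\{r\}$ is still joined to its parent by its arc of $T_Q$.

If that parent were eliminated, the arc would be a link which enters its piece or is a target arc. This is impossible after CLOSE. So the parent is active and lies in the same piece as $x$. Repeat the argument along the path of $T_Q$ from $x$ to $r$. ■

**Theorem 4.3** *Let $y^*$ be the solution of a dual feasible tree with at most two sources or at most two sinks. Then every extreme point of $P(N)$ is at distance at most $p-n+1$ from $y^*$.*

**Proof.** Reversing the arcs and negating the potentials interchanges sources and sinks, so it suffices to treat sources. If there is only one source $r$, then $U=V$. Stage 1 then ends with $z$ constant, and removes each non-target arc at most once.

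Suppose there are two sources. We claim that an arc $b$ which left during stage 1 does not join the tree during stage 2. If it did, its head would be a vertex of $Q$ in the piece being raised. By Lemma 4.2 that piece contains $r$, so by the selection rule it is the only piece. The tail of $b$ is outside it, and is therefore eliminated. Thus $b$ would be a tight non-target arc with an eliminated tail, contrary to Lemma 4.1.

Hence the arcs which leave during the two stages are distinct non-target arcs, and there are at most $p-(n-1)$ of them. At termination $R=V$, so $z$ is constant by (4.1) and Lemma 4.1. We have reached $y^*$. ■

The theorem may also be applied after contracting the arcs common to the initial and final trees. This is its relevant form for transportation networks, where every vertex of $I$ is a source of every spanning tree.

## 5 Greedily Solvable Networks

We now return to the networks studied in [2]. The first result is an application of Theorem 2.1(b).

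**Proposition 5.1** *If a connected transportation network has an optimality sequence, its dual polyhedron has diameter at most $h$.*

**Proof.** Let $S$ be the sequence. Subtract $\delta^t$ from the cost of its $t$-th edge, for a small $\delta>0$. The costs become nondegenerate, and all inequalities in the definition of a Monge sequence become strict. By Theorem 2.1(a), $S$ is still an optimality sequence.

The subsets of dual feasible trees form a pure complex whose maximal faces have size $n-1$. It is normal, because the graph of every face of $P(N)$ is connected. By Theorem 2.1(b), it suffices to show that it is flag.

Let $F$ be a set of edges, any two of which lie in a common dual feasible tree. Let $x$ ship one unit on each edge of $F$, and take the supplies and demands which $x$ satisfies. We claim that the greedy algorithm returns $x$.

If not, let $ij$ be the first edge on which the two differ. The greedy algorithm ships more than $x_{ij}$ on it. So $F$ contains edges $il$ and $kj$ which come after $ij$. Then $kl\in E$ and $C_{ij}+C_{kl}<C_{il}+C_{kj}$. On the other hand, a dual feasible solution in which $il$ and $kj$ are tight gives
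$$C_{il}+C_{kj}=(u_i+v_j)+(u_k+v_l)\le C_{ij}+C_{kl}, \tag{5.1}$$
a contradiction.

So $x$ is optimal. By complementary slackness, $F$ is contained in the tree of an optimal extreme point of the dual. ■

Balinski [3] showed that $h$ is attained on complete bipartite graphs. The familiar staircase bases show the same at every density.

**Proposition 5.2** *Let $m,q\ge1$ and $m+q-1\le p\le mq$. There is a connected transportation network with $m$ sources, $q$ destinations and $p$ edges which has an optimality sequence, and whose dual polyhedron has diameter exactly $p-m-q+1$.*

**Proof.** Regard the edges as cells of an $m\times q$ array. Choose a set $E$ of $p$ cells which contains column $1$ and row $m$, and which contains $(k,j)$ whenever it contains some $(i,l)$ with $i\le k$ and $l\ge j$. Such a set is obtained by adding one cell at a time. Put $C_{ij}=(i-j)^2$. The row by row order is a Monge sequence, with strict inequalities.

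By (5.1), two cells $(i,l)$ and $(k,j)$ with $i<k$ and $j<l$ cannot both be tight. So the tight cells form a chain in the coordinatewise order. It follows that the costs are nondegenerate, and that every dual feasible tree is a *staircase*, a path from $(1,1)$ to $(m,q)$ in which each step increases one index by one.

Conversely, one unit on each cell of a staircase in $E$ is the greedy solution for its own supplies and demands. By complementary slackness, every staircase in $E$ is dual feasible.

A staircase has one cell on each of the $m+q-1$ antidiagonals $i+j=t$. Each antidiagonal meets $E$ in some number $c_t\ge1$ of consecutive cells. The cells of largest row index on the antidiagonals form a staircase, consisting of column $1$ and row $m$. The cells of smallest row index also form a staircase: after $(i,j)$ comes $(i,j+1)$ if that cell is in $E$, and $(i+1,j)$ otherwise.

Two adjacent staircases differ on one antidiagonal, and there by one row. Hence the distance between the two extreme staircases is at least
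$$\sum_t (c_t-1)=p-(m+q-1).$$
Proposition 5.1 gives equality. ■

Combining this with Theorem 3.4 determines the worst case up to a constant factor.

**Corollary 5.3** *Let $m+q-1\le p\le mq$ and $h=p-m-q+1$. Among connected transportation networks with $m$ sources, $q$ destinations and $p$ edges, the largest diameter of a dual polyhedron lies between $h$ and $\min\{2p,4h\}$.* ■

## 6 Summary

We have used vertex elimination to move between dual feasible trees. When vertices are eliminated in alternating layers, each arc can leave the tree in only one layer, and only once there. This gives a linear bound on the diameter of every dual network polyhedron, including the unbounded polyhedra of restricted transportation problems. Greedily solvable networks show that the order of the bound cannot be improved. A second algorithm achieves the bound $p-n+1$ itself when the final tree has at most two sources or at most two sinks.

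Three questions remain. First, do $p-n+1$ pivots always suffice? The proof of section 4 stops at three sources, because a third source can rise above $s$ and Lemma 4.1 then fails. Second, our paths need not improve a given dual objective. Is there always an improving path of length $O(p)$ to an optimal tree? Third, do all totally unimodular polyhedra have diameter linear in the number of facets?
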